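\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator*{\hilb}{hilb}
\DeclareMathOperator{\new}{new}
\DeclareMathOperator{\pos}{pos}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newenvironment*{proof}{\begin{trivlist}\item[]
    \noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}

\begin{document}

\title{The Square-Root Law for Mildly Context-Sensitive Sources \\
  and Its Failure under Copying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  According to Hilberg's hypothesis, adjacent blocks of text share an
  amount of information that is a power of their length. We ask which
  powers a finite grammar can produce. We consider stationary
  processes obtained by time-averaging a stream of independent
  sentences of an almost surely terminating probabilistic multiple
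  context-free grammar, the standard model of mildly context-sensitive
  syntax. The grammar may be ambiguous and reducible, and it may have
  empty rules and uncomputable probabilities. We prove that the block
  entropy and the expected Kolmogorov complexity both equal
  $hn+a\sqrt{n}+O(\log n)$ for some $a\ge 0$. Hence the Hilberg
  exponent is $0$ or $1/2$, and the process is not perigraphic. On
  each of the finitely many ergodic components, algorithmic mutual
  information divided by $\sqrt{n}$ converges in distribution to a
  multiple of the minimum of two independent half-normal
  variables. Almost surely, it does not stay within constant factors
  of any positive power of $n$. It is essential that the rules do not
  duplicate strings. If they may, then a grammar with three
  nonterminals yields nonergodic processes with every exponent in
  $(0,1)$.
\end{abstract}

\section{Introduction}
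\label{secIntro}

We write $H(X)$ and $I(X;Y)$ for Shannon entropy and mutual
information, $K(w)$ for prefix-free Kolmogorov complexity, and
$J(u;w):=K(u)+K(w)-K(u,w)$ for algorithmic mutual information
\cite{LV}. Hilberg's hypothesis \cite{Hilberg,EN} has a version for a
single text and a version for a stationary process with entropy rate
$h$,
\begin{align}
  \label{Hilberg}
  J(x_1^n;x_{n+1}^{2n})\propto n^\beta,
  \qquad
  H(X_1^n)-hn\propto n^\beta.
\end{align}
Hilberg suggested $\beta=1/2$. Compression of large corpora points to
$\beta\approx 0.8$ \cite{Takahira,D25}, and recent fits of conditional
entropy with neural models correspond to $\beta\approx 0.7$
\cite{Cagnetta}. The exponent enters derivations of neural scaling
laws \cite{D25,Cagnetta} and lower bounds for the memory of language
models \cite{L2M}.

D\k{e}bowski \cite{D20,D21} proved that finite-state sources, even
uncomputable ones, have no power-law growth of algorithmic mutual
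information. He deduced that they are not perigraphic, that is, they
do not reveal the bits of an algorithmically random sequence at a
power-law rate. He left open how these properties relate to
context-free syntax. Linguists, however, regard context-free grammars
as too weak as well \cite{Shieber}. The usual hypothesis is that
syntax is mildly context-sensitive \cite{Joshi}. This is commonly
formalized by multiple context-free grammars \cite{Seki}, or
equivalently by linear context-free rewriting systems
\cite{VWJ}. Their languages include those of tree-adjoining and
minimalist grammars \cite{VWJ,Michaelis}.

We settle the question for this whole class. A source of a
probabilistic grammar will mean a stationary limit of a stream of its
independent sentences. We assume only that the grammar is finite, that
derivations terminate almost surely, and that not all sentences are
empty. There are four results:
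\begin{itemize}
\item Every source of a multiple context-free grammar satisfies
  \begin{align}
    \label{Main}
    H(X_1^n)=hn+a\sqrt{n}+O(\log n),
    \qquad
    \E K(X_1^n)=H(X_1^n)+O(\log n)
  \end{align}
  for some $a\ge 0$ (Theorem \ref{theoMain}). Thus Hilberg's original
  value is the only positive exponent that such a grammar can produce.
\item For each ergodic component of such a source, with its own
  coefficient $a$,
  \begin{align}
    \label{Limit}
    \frac{J(X_1^n;X_{n+1}^{2n})}{\sqrt{n}}
    \longrightarrow a\sqrt{\pi/2}\,\min\{|Z|,|Z'|\}
  \end{align}
  in distribution, where $Z$ and $Z'$ are independent standard normal
  variables. Consequently the single-text version of (\ref{Hilberg}),
  read as a two-sided bound up to constant factors, fails almost
  surely for every $\beta>0$, including $1/2$ (Theorem
  \ref{theoSingle}).
\item On average, $n$ letters of such a source reveal $O(\log n)$
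  algorithmically random facts. Neither the source nor its ergodic
  components are perigraphic (Theorem \ref{theoFacts}).
\item Parallel multiple context-free grammars \cite{Seki} differ only
  in that a rule may duplicate a string. Their sources attain every
  exponent in $(0,1)$ (Theorem \ref{theoCopy}). Our examples are
  nonergodic.
\end{itemize}

So if the exponent of natural language really exceeds $1/2$, then
mildly context-sensitive syntax with independent choices of rules
cannot account for it. This is an asymptotic statement. Our constants
depend on the source, and the empirical estimates come from imperfect
predictors and finite ranges of $n$.

Three features of grammars stand in the way of (\ref{Main}). First,
multiple context-free grammars generate cross-serial dependencies, so
the halves of a sentence can share a linear amount of
information. Second, the sentence length in a reducible grammar can
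have tails $n^{-1/4}$, $n^{-1/8}$, and so on, cf.\ \cite{BD}. We will
see that stationarity removes both effects. Third, ambiguity hides the
derivation and with it an unknown part of the dependence. We will see
that, up to logarithmic terms, this affects only the coefficient $a$.

The closest published results concern particular models or other
quantities. Square-root growth caused by unmatched colored brackets is
known from the entanglement entropy of Motzkin spin chains \cite{MS},
and a related stationary measure on the Dyck shift appears in
\cite{Meyerovitch}. Lin and Tegmark \cite{LT} showed that hierarchical
grammars can make mutual information between two single letters decay
like a power. Among our tools, the view of a random tree from a
typical leaf follows Aldous's theory of fringe trees \cite{Aldous}.
Section \ref{secBranching} is a variant of the classical square-root
singularity theorem for polynomial systems \cite[Section
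VII.6]{FS}. Revealing block boundaries at a logarithmic cost is
familiar from channels with synchronization errors \cite{Dobrushin}.

The proofs are given in the order in which they are needed. Section
\ref{secGrammars} defines grammars and their sources. Section
\ref{secBranching} treats branching trees. Section \ref{secNested}
computes mutual information for processes built from independent
nested layers. Sections \ref{secSpine} and \ref{secRegeneration} show
that every source of a multiple context-free grammar is a finite
mixture of such processes. Section \ref{secMI} derives the main
theorems and Section \ref{secExamples} gives the examples. Logarithms
are binary, and $O(\log n)$ abbreviates $O(\log(n+2))$. We write
$f\asymp g$ if $f/g$ lies between two positive constants.

\section{Grammars and sources}
\label{secGrammars}

This section fixes the class of processes. The alphabet $\mathbb{X}$
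is finite.

\begin{definition}
  A grammar has finitely many nonterminals. Each nonterminal $A$ has
  $d(A)$ components and finitely many rules $r$, whose probabilities
  $p(r)>0$ sum to one. A rule for $A$ names nonterminals
  $B_1,\dots,B_k$, $k\ge 0$, called children. It also lists $d(A)$
  possibly empty words made of letters and of variables $\xi_{ij}$,
  where $i\le k$ and $j\le d(B_i)$. There is a start nonterminal $S$
  with $d(S)=1$. The grammar is non-copying if no variable occurs
  twice in the list of any rule.
\end{definition}

A derivation tree of $A$ is grown by choosing rules independently. A
finite tree is evaluated from the leaves up: the components of a node
are the words of its rule, with $\xi_{ij}$ replaced by the $j$-th
component of the $i$-th child. The value of a tree of $S$ is a
sentence. \emph{We always assume that derivation trees are almost
  surely finite and that a sentence is nonempty with positive
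  probability.} For a tree $t$, let $p(t)$ be the product of the
probabilities of its rules and let $|t|$ be the number of letters in
these rules.

Non-copying grammars are the probabilistic multiple context-free
grammars. They include probabilistic context-free grammars. They can
also produce two equal strings, by building them in parallel. For
example, the rule $(\xi_{11}\xi_{21},\xi_{12}\xi_{22})$ with children
$A,A$ and the childless rules $(0,0)$ and $(1,1)$ generate all pairs
$(w,w)$ of nonempty binary strings.

\begin{definition}
  The text $T_1T_2\dots$ of a grammar is the sequence of letters
  obtained by concatenating independent sentences. A stationary
  process $(X_i)_{i\in\mathbb{Z}}$ is a source of the grammar if,
  along some sequence $N\to\infty$, for all $n$ and
  $w\in\mathbb{X}^n$,
  \begin{align}
    \label{Source}
    P(w):=P(X_1^n=w)=\lim \frac{1}{N}\sum_{i=1}^N P(T_i^{i+n-1}=w).
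  \end{align}
\end{definition}

Every grammar has a source by compactness, and our theorems hold for
each of its sources. A hidden Markov process with an irreducible
finite chain is an example, with excursions from a fixed state as
sentences.

Following \cite{D20}, we put
$\hilb_{n\to\infty} f(n):=\limsup_{n\to\infty}\log\max\{1,f(n)\}/\log n$ and
\begin{align}
  \beta_1:=\hilb_{n\to\infty} I(X_1^n;X_{n+1}^{2n}),
  \qquad
  \beta_2:=\hilb_{n\to\infty} \E J(X_1^n;X_{n+1}^{2n}).
\end{align}

\section{Branching trees}
\label{secBranching}

Here we isolate the origin of the square root. A branching tree has
finitely many types of nodes. Each node independently draws a
nonnegative integer weight and a sequence of children from a finite
list, according to a distribution that depends on its type. The mean
matrix $M$ gives the expected numbers of children of each type. We use
the standard fact that the expected size is finite exactly when $M$,
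restricted to the reachable types, has spectral radius below one, and
that the size then has an exponential tail.

\begin{theorem}
  \label{theoBranching}
  Suppose that a branching tree is almost surely finite for each type
  of the root and that the powers of $M$ are bounded. Then the total
  weight $W_i$ for a root of type $i$ satisfies
  \begin{align}
    \label{Root}
    1-\E\zeta^{W_i}=b_i\sqrt{1-\zeta}+O(|1-\zeta|)
  \end{align}
  uniformly for complex $|\zeta|\le 1$, where $b_i\ge 0$ and the root
  is the principal one.
\end{theorem}
\begin{proof}
  Put $\epsilon:=1-\zeta$ and $u_i:=1-\E\zeta^{W_i}$. It suffices to
  consider $\epsilon\to 0$, in which case $u\to 0$. Expanding the
  branching equation gives
  \begin{align}
    \label{Branching}
    u=Mu+\epsilon w-Q(u)+O(|\epsilon|^2+|\epsilon||u|+|u|^3).
  \end{align}
  Here $w_i$ is the mean weight of a node and $Q_i(u)$ is the expected
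  sum of $u_ju_{j'}$ over the unordered pairs of its children, with
  types $j,j'$. The right side of row $i$ involves only the possible
  children of type $i$. We use induction over the irreducible classes
  $C$ of $M$, treating descendants first.

  Suppose that the block $M_C$ has spectral radius below one. Let $u'$
  collect the coordinates of the strictly lower classes. By the
  induction hypothesis,
  $u_C=(I-M_C)^{-1}M'u'+O(|\epsilon|+|u_C|^2)$, where $M'$ and
  $(I-M_C)^{-1}$ are nonnegative. Hence $u_C=O(|\epsilon|^{1/2})$ and
  (\ref{Root}) follows.

  Otherwise the radius is one. No strictly lower class has radius one,
  since then some entry of $\sum_{k\le m}M^k$ would grow at least
  quadratically in $m$. So the lower coordinates equal
  $\epsilon\E W_j+O(|\epsilon|^2)$. Absorbing them into $w$, we obtain
  (\ref{Branching}) for class $C$ alone. If now $w=0$ then $u=0$, so
  assume $w\neq 0$.

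  Let $l$ and $v$ be positive left and right fixed vectors of $M_C$
  with $lv=1$. We have $lQ(v)>0$. Otherwise each node would have at
  most one child in $C$, the matrix $M_C$ would be stochastic, and the
  tree would be infinite. Put $x:=lu$. Since the eigenvalue one is
  simple, (\ref{Branching}) yields
  $u=xv+O(|\epsilon|+|x|^2)$. Multiplying (\ref{Branching}) by $l$, we
  get
  \begin{align}
    x^2\,lQ(v)=\epsilon\, lw+O(|\epsilon|^2+|\epsilon||x|+|x|^3).
  \end{align}
  Thus $x=\pm\sqrt{\epsilon\, lw/lQ(v)}+O(|\epsilon|)$. Both $x$ and
  $\epsilon$ have nonnegative real parts, so the sign is positive.
\end{proof}

Substituting $\zeta=1-1/m$ shows that any expansion of the form
(\ref{Root}) implies the tail bound $P(W_i>m)=O(m^{-1/2})$.

\section{Nested processes}
\label{secNested}

In this section we leave grammars aside and study processes that grow
outward from the origin in independent layers. The boundaries of the
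layers are not observed.

\begin{definition}
  A process $(X_i)_{i\in\mathbb{Z}}$ is nested if
  \begin{align}
    \dots X_{-1}X_0=\dots L_2L_1L_0,
    \qquad
    X_1X_2\ldots=R_0R_1R_2\dots
  \end{align}
  for nonempty random strings $L_k$ and $R_k$, and there are random
  strings $V_k$ over a finite alphabet such that:
  \begin{enumerate}
  \item[(N1)] The layers $(L_k,R_k,V_k)$, $k\ge 0$, are independent,
    and identically distributed for $k\ge 1$.
  \item[(N2)] The length $|V_k|$ has an exponential tail, and $L_k$
    and $R_k$ are independent given $V_k$.
  \item[(N3)] For some $b_k,b'_k\ge 0$, uniformly for complex
    $|\eta|,|\zeta|\le 1$,
    \begin{align*}
      1-\E\eta^{|L_k|}\zeta^{|R_k|}
      =b'_k\sqrt{1-\eta}+b_k\sqrt{1-\zeta}+O(|1-\eta|+|1-\zeta|).
    \end{align*}
  \end{enumerate}
\end{definition}

We write $L_k^m:=L_m\dots L_k$ and $R_k^m:=R_k\dots R_m$ for plain
concatenations, which are empty if $m<k$. The layers needed to reach
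distance $n$ are counted by
\begin{align}
  \tau_n:=\min\{k:|R_0^k|\ge n\},
  \quad
  \tau'_n:=\min\{k:|L_0^k|\ge n\},
  \quad
  \sigma_n:=\min\{\tau_n,\tau'_n\}.
\end{align}
All three are less than $n$.

For a discrete variable $B$, let $i(A;B):=\log[P(B|A)/P(B)]$ be the
pointwise mutual information. Its mean is $I(A;B)$ and the mean of its
negative part is bounded by an absolute constant. We define
$i(A;B|\Theta)$ analogously. For a discrete $\Theta$, Bayes' formula
gives
\begin{align}
  \label{Reveal}
  \E|i(A;B|\Theta)-i(A;B)|
  =\E\left|\log\frac{P(\Theta|A,B)P(\Theta)}{P(\Theta|A)P(\Theta|B)}\right|
  \le 4H(\Theta).
\end{align}
Lengths are cheap to reveal in this sense. Indeed, (N3) implies
$\E|L_kR_k|^{1/4}<\infty$. Hence, by Jensen's inequality, an integer
variable with $0\le\Lambda\le|L_0^mR_0^m|$ satisfies
\begin{align}
  \label{Length}
  H(\Lambda)\le 2\E\log(1+\Lambda)+O(1)=O(\log m).
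\end{align}

The next theorem is an analogue of Wald's identity. It says that each
layer contributes the same amount of mutual information.

\begin{theorem}
  \label{theoWald}
  For a nested process there is a constant $c\in[0,\infty)$ such that
  \begin{align}
    \label{Wald}
    I(X_{-\infty}^0;X_1^n)&=c\E\tau_n+O(\log n),
    \\
    \label{WaldLeft}
    I(X_1^\infty;X_{-n+1}^0)&=c\E\tau'_n+O(\log n).
  \end{align}
  If $\sigma_n/\sqrt{n}$ is tight then
  $[i(X_{-n+1}^0;X_1^n)-c\sigma_n]/\sqrt{n}\to 0$ in probability.
\end{theorem}
\begin{proof}
  We begin with a fixed number of layers. Put
  $\iota_k^m:=i(L_k^m;R_k^m)$ and $f(m):=\E\iota_1^m$. By (N1) and
  (N2), $f(m)\le mH(V_1)<\infty$.

  Split layers $1,\dots,N$ into $\lfloor N/m\rfloor$ groups of $m$
  layers and a remainder. Let $\Theta$ list the left and right lengths
  of all these parts. Given $\Theta$, the concatenations $L_1^N$ and
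  $R_1^N$ determine the tuples of their parts. The pointwise mutual
  information between the two tuples is a sum of independent terms,
  all but one distributed as $\iota_1^m$. Apply (\ref{Reveal}) to the
  concatenations and to the tuples. By (\ref{Length}) and the law of
  large numbers,
  \begin{align}
    \limsup_{N\to\infty}\E\left|\frac{\iota_1^N}{N}-\frac{f(m)}{m}\right|
    =\frac{O(\log m)}{m}.
  \end{align}
  It follows that $f(m)/m$ has a finite limit $c$ and that
  \begin{align}
    \label{Additive}
    f(m)=cm+O(\log m),
    \qquad
    \E|\iota_1^N-cN|=o(N).
  \end{align}
  Separating layer $0$ in the same way gives
  $\E|\iota_0^N-\iota_1^N|=O(1)$.

  Next we pass to a random number of layers. Let $B:=X_1^n$. Let
  either $A:=X_{-\infty}^0$ and $\sigma:=\tau_n$, or
  $A:=X_{-n+1}^0$ and $\sigma:=\sigma_n$. Now put
  \begin{align}
    \Theta:=\big(\sigma,|L_0^{\sigma-1}|,|R_0^{\sigma-1}|,
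    |L_\sigma|,|R_\sigma|,V_\sigma\big).
  \end{align}
  Since $\E|V_\sigma|\le\E\max_{k\le n}|V_k|=O(\log n)$, we have
  $H(\Theta)=O(\log n)$.

  Fixing a value of $\Theta$ with $\sigma=k$ fixes $V_k$ and imposes
  separate conditions on the earlier layers, on $L_k$, and on
  $R_k$. So, given $\Theta$, the following four objects are
  independent: the pair $(L_0^{\sigma-1},R_0^{\sigma-1})$, the string
  $L_\sigma$, the string $R_\sigma$, and the sequence of later
  layers. The later layers keep their original distribution. Block $A$
  contains $L_0^{\sigma-1}$, block $B$ contains $R_0^{\sigma-1}$, and
  at most one of them reaches the later layers. Therefore
  \begin{align}
    i(A;B|\Theta)&=i(L_0^{\sigma-1};R_0^{\sigma-1}|\Theta),
    \\
    i(L_0^N;R_0^N|\Theta)&=i(L_0^{\sigma-1};R_0^{\sigma-1}|\Theta)
                           +\iota_{\sigma+1}^N
                           \quad\text{if $\sigma\le N$}.
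  \end{align}
  By (\ref{Reveal}), uniformly in $N$,
  \begin{align}
    \label{Stopped}
    \E\left[\,\big|i(A;B)-\iota_0^N+\iota_{\sigma+1}^N\big|\,;\,
    \sigma\le N\right]=O(\log n).
  \end{align}

  Taking $N=n$ and using (\ref{Additive}) yields
  \begin{align}
    I(A;B)=f(n)-\E f(n-\sigma)+O(\log n)=c\E\sigma+O(\log n).
  \end{align}
  This proves (\ref{Wald}). Exchanging left and right preserves $f$,
  which gives (\ref{WaldLeft}).

  Finally take $N=\lceil x\sqrt{n}\rceil$. By (\ref{Additive}),
  replacing $\iota_0^N$ with $cN$ and $\iota_{\sigma+1}^N$ with
  $c(N-\sigma)$ changes the left side of (\ref{Stopped}) by
  $o(\sqrt{n})$. Under tightness, $P(\sigma_n>N)$ is uniformly small
  for large $x$. The last claim follows.
\end{proof}

For a stationary process, it remains to count the layers.

\begin{theorem}
  \label{theoNested}
  For a stationary nested process there is an $a\ge 0$ such that
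  $H(X_1^n)=hn+a\sqrt{n}+O(\log n)$ and
  $i(X_{-n+1}^0;X_1^n)/\sqrt{n}$ converges in distribution to
  $a\sqrt{\pi/2}\,\min\{|Z|,|Z'|\}$.
\end{theorem}
\begin{proof}
  By stationarity, the left sides of (\ref{Wald}) and (\ref{WaldLeft})
  both equal $H(X_1^n)-hn$, which is $o(n)$. If $c=0$ then both claims
  hold with $a=0$. Let $c>0$. Then $b:=b_1>0$, since otherwise
  $\E|R_1|<\infty$ and $\E\tau_n$ would grow linearly.

  Put $\phi_k(\zeta):=\E\zeta^{|R_k|}$. The number
  $\E\tau_n=\sum_{k\ge 0}P(|R_0^k|<n)$ is the coefficient of
  $\zeta^{n-1}$ in
  \begin{align}
    \label{Renewal}
    \frac{\phi_0(\zeta)}{(1-\zeta)(1-\phi_1(\zeta))}
    =\frac{1}{b}(1-\zeta)^{-3/2}
    +O\Big(\sum_{\omega^d=1}|\zeta-\omega|^{-1}\Big),
    \qquad |\zeta|<1.
  \end{align}
  Here $d$ is the greatest common divisor of the values of
  $|R_1|$. Near $\zeta=1$ the estimate follows from (N3). Elsewhere it
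  holds because $\phi_1=1$ on the closed disc only at the $d$-th roots
  of unity $\omega$, and $\phi_1(\omega\zeta)=\phi_1(\zeta)$. Cauchy's
  formula on the circle of radius $1-1/n$ bounds the coefficient of
  the error term by $O(\log n)$. Hence
  \begin{align}
    \E\tau_n=\frac{2\sqrt{n}}{b\sqrt{\pi}}+O(\log n).
  \end{align}
  This gives the first claim with $a=2c/(b\sqrt{\pi})$. The same
  reasoning applied to (\ref{WaldLeft}) shows that $b'_1=b$.

  Let $x>0$ and $m=\lfloor x\sqrt{n}\rfloor$. By (N3), the Laplace
  transform of $(|L_0^m|/n,|R_0^m|/n)$ at $(s',s)$ tends to
  $\exp(-xb\sqrt{s'}-xb\sqrt{s})$. This is the transform of two
  independent copies of $x^2b^2/(2Z^2)$. Thus
  \begin{align}
    P(\sigma_n>m)=P(|L_0^m|<n,\,|R_0^m|<n)\to P(|Z|>xb/\sqrt{2})^2.
  \end{align}
  So $\sigma_n/\sqrt{n}$ converges in distribution to
  $(\sqrt{2}/b)\min\{|Z|,|Z'|\}$, and Theorem \ref{theoWald} completes
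  the proof.
\end{proof}

\section{The spine}
\label{secSpine}

We now fix a non-copying grammar and a source of it. Our aim is to
describe the derivation tree as seen from a typical letter.

Two changes of the grammar leave the distribution of the text
intact. First, we add a new start nonterminal with the context-free
rules $S'\to S'S'$ and $S'\to S$, of probability $1/2$ each. The mean
sentence length becomes infinite. By the elementary renewal theorem,
the expected number of sentences preceded by fewer than $N$ letters is
then $o(N)$. Second, we delete all components that are empty in every
tree, together with their variables.

A \emph{slot} is a pair $s=(A,j)$ with $j\le d(A)$. Let $M_{ss'}$ be
the expected number of variables of slot $s'$ in the $j$-th word of a
random rule for $A$. A component of a node \emph{lands} in a component
of its parent if its variable occurs in the corresponding word. We
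extend this relation to all ancestors by transitivity. Since the
grammar is non-copying, a component lands in at most one component of
each ancestor, and only once.

For a nonempty word $w$, let $\new(t,j,w)$ count the occurrences of
$w$ in the $j$-th component of tree $t$ that do not lie within a
single component of a child of the root. Each such occurrence contains
a letter of the root rule or crosses a boundary between two symbols of
that rule. Hence, uniformly in $t$,
\begin{align}
  \label{NewBound}
  \sum_{w\in\mathbb{X}^n}\new(t,j,w)=O(n).
\end{align}

\begin{theorem}
  \label{theoDensity}
  There are finite numbers $\nu_s\ge 0$ such that $\nu M=\nu$ and
  \begin{align}
    \label{Fringe}
    P(w)=\sum_{s=(A,j)}\nu_s\sum_{\text{trees $t$ of $A$}}p(t)\new(t,j,w).
  \end{align}
\end{theorem}
\begin{proof}
  A context $\kappa$ for $A$ is a finite sequence of sentence trees in
  the last of which one subtree of $A$ is replaced by a hole. Let
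  $p(\kappa)$ be the product of the probabilities of its rules. We
  evaluate $\kappa$ with variables in place of the components of the
  hole. Let $\pos(\kappa,j)$ be the number of letters before the
  $j$-th variable, or infinity if that variable is absent. For
  $s=(A,j)$, put
  \begin{align}
    G_s(N):=\sum_{\kappa:\,\pos(\kappa,j)<N}p(\kappa).
  \end{align}
  With probability $p(\kappa)p(t)$, the sequence of derivation trees
  of the text begins with $\kappa$ filled with $t$. The letters of the
  $j$-th component of $t$ then have positions between
  $\pos(\kappa,j)+1$ and $\pos(\kappa,j)+|t|$.

  Fix a tree $t$ whose $j$-th component is nonempty. Distinct nodes
  with subtree $t$ have disjoint subtrees, so their $j$-th components
  begin at distinct positions. Thus
  $p(t)[G_s(N+1)-G_s(N)]\le|t|$. Passing to a subsequence in
  (\ref{Source}), we obtain finite limits $\nu_s=\lim G_s(N-k)/N$ that
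  do not depend on $k$.

  Consider the contexts counted by $G_{s'}(N)$. Those whose hole is a
  root contribute $o(N)$. Any other one consists of a context for the
  parent, a rule, a child index, and the trees of the siblings. Let
  the rule and the siblings contain $k$ letters, and let the component
  of the hole land in slot $s$ of the parent. The sum over the
  contexts of the parent then lies between $G_s(N-k)$ and
  $G_s(N)$. The probabilities of the sibling trees sum to one, so
  dominated convergence gives $\nu_{s'}=\sum_s\nu_sM_{ss'}$.

  Finally, count the occurrences of $w$ that begin at positions up to
  $N$. Those that cross a sentence boundary contribute $o(N)$ in
  expectation. Every other one is counted by $\new$ at exactly one
  node, namely the lowest node that contains it in a single
  component. For a given $t$ and a given occurrence in its $j$-th
  component, the relevant contexts have total probability between
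  $G_s(N-|t|)$ and $G_s(N)$. Dominated convergence and
  (\ref{NewBound}) give (\ref{Fringe}).
\end{proof}

We call a slot \emph{live} if $\nu_s>0$. Since $\nu M=\nu$, a component
that lands in a live one is live too.

Let $D$ be a nonempty set of live components of $A$. We \emph{prune} a
random tree of $A$ by keeping only the nodes with a component that
lands in $D$. Each remaining node is labeled with its nonterminal and
the set of such components. The result is a branching tree. The
expected size of its $k$-th generation is at most
\begin{align}
  \label{Bounded}
  \sum_{j\in D}\sum_{s'}(M^k)_{(A,j),s'}
  \le\sum_{j\in D}\sum_{s'}\frac{\nu_{s'}}{\nu_{(A,j)}}.
\end{align}
Hence Theorem \ref{theoBranching} applies both to the size of the
pruned tree and to the total length of the components in $D$. This is
how stationarity excludes tails heavier than $n^{-1/2}$.

We now build a tree upward. In step $0$, we choose a slot $s_0$, a
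rule $r$, and a letter occurrence in the word of $r$ for $s_0$. Each
choice has probability $\nu_{s_0}p(r)$. These numbers sum to one by
(\ref{Fringe}) for $|w|=1$. We mark the chosen letter.

In step $m\ge 1$, we give the current root a parent. We choose a rule
$r$ and a child index for which the component that contains the marked
letter lands in some slot $s_m$. Each choice has probability
\begin{align}
  \label{Step}
  p(r)\,\nu_{s_m}/\nu_{s_{m-1}}.
\end{align}
These numbers sum to one because $\nu M=\nu$. In every step, the
children that have no subtree yet receive independent derivation
trees, called side trees. The successive roots form the \emph{spine}.
The component of the current root that contains the marked letter is
the \emph{marked string}. The slots $s_m$ form a finite Markov chain.

The factors in (\ref{Step}) telescope. A given sequence of steps from
slot $s'$ to slot $s$ has probability $\nu_s/\nu_{s'}$ times the
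product of the probabilities of all rules used.

\begin{theorem}
  \label{theoSpine}
  Almost surely, the marked string grows without bound in both
  directions. Its limit, with the marked letter at position $1$, is
  distributed as the source. It remains stationary when conditioned on
  the recurrent class that $(s_m)$ enters.
\end{theorem}
\begin{proof}
  Take a tree $t$ of $A$ and a letter of its $j$-th component written
  at depth $m$. By telescoping, steps $0,\dots,m$ produce this marked
  tree with probability $\nu_{(A,j)}p(t)$.

  Fix a window of $n$ consecutive positions that contains position
  $1$. We decompose according to the first step at which the marked
  string covers the window. The probability that the window gets
  covered and reads $w$ is then the right side of (\ref{Fringe}). The
  sum over $w$ is one, which proves the first two claims. If we also
  require that the chain enter a given recurrent class, then $\nu_s$
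  in (\ref{Fringe}) is multiplied by the probability of entering that
  class from $s$. The result does not depend on the placement of the
  window, which proves the third claim.
\end{proof}

\section{Regeneration}
\label{secRegeneration}

In a context-free grammar, each step of the spine adds independent
subtrees to the left and to the right of the marked string. For
several components this fails in two ways. Old material may wait in
other components and join the marked string much later. Also, a single
side tree may contribute to both sides. In this section we control
both effects.

\begin{theorem}
  \label{theoStructure}
  Every source of a non-copying grammar is a finite mixture of
  stationary ergodic nested processes.
\end{theorem}
\begin{proof}
  Condition the spine on entering a recurrent class that has positive
  probability, and fix a slot $s_*$ in this class. By Theorem
  \ref{theoSpine}, the resulting process is stationary. It suffices to
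  show that it is nested. Indeed, the limiting frequencies of words
  are then constant by Kolmogorov's zero-one law, so the process is
  ergodic.

  \emph{Condition (N1).} A loop is a nonempty finite sequence of
  steps, including their side trees, that leads from $s_*$ to $s_*$
  with positive probability. For a loop $\lambda$, let $D(\lambda)$ be
  the set of components of its bottom node that land in the marked
  string at its top. We have
  $D(\lambda)\subseteq D(\lambda\lambda')$. Choose $\lambda_0$ with
  $|D(\lambda_0)|$ maximal. Then
  $D(\lambda_0\lambda')=D(\lambda_0)$ for every loop $\lambda'$.

  Consider the strings that $\lambda'$ adds to the marked string when
  it follows $\lambda_0$. They contain no component of the bottom node
  of $\lambda_0$. The components outside $D(\lambda_0)$ never arrive,
  and those inside have arrived already and cannot be copied. So the
  added strings depend on $\lambda_0$ and $\lambda'$ only.

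  Since the marked string grows in both directions, some loop
  $\lambda_1$ adds letters on both sides when it follows
  $\lambda_0$. Put $\lambda_*:=\lambda_0\lambda_1$. The set
  $D(\lambda_*)$ is again maximal, so the previous paragraph applies
  to $\lambda_*$ as well.

  Let $\lambda_*$ consist of $\ell$ excursions from $s_*$ to
  $s_*$. After the first visit to $s_*$, group the excursions of the
  spine into consecutive packets of $\ell$. The packets are
  independent and identically distributed. Cut the spine after each
  packet that equals $\lambda_*$. This gives independent segments
  numbered $k=0,1,\dots$, which are identically distributed for
  $k\ge 1$. The number of steps in a segment has an exponential tail.

  Let $L_0R_0$ be the marked string at the first cut, with $R_0$
  beginning at the marked letter. For $k\ge 1$, let $L_k$ and $R_k$ be
  the strings added during segment $k$. They depend only on that
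  segment, because it is preceded by $\lambda_*$. All these strings
  are nonempty, because each segment ends with $\lambda_*$. We will
  define $V_k$ as a function of segment $k$, so (N1) holds.

  \emph{Condition (N2).} Let $d_*$ exceed the heights of the side
  trees of $\lambda_*$. The \emph{frame} of a segment consists of the
  choices made on its spine and of the rules of its side trees down to
  depth $d_*$. These data determine the cuts. Hence, given the frame,
  the subtrees that hang below it are independent unconditioned
  derivation trees. The size of the frame has an exponential tail.

  Call a component of a node in a hanging subtree left or right if it
  lands in $L_k$ or in $R_k$, respectively. Such components are
  live. Call the node \emph{shared} if it has both a left and a right
  component. This property is determined by the frame and the rules at
  the ancestors of the node. Within a hanging subtree, the parent of a
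  shared node is shared. So the shared nodes form a branching tree,
  whose types record the nonterminal and its left and right
  components. We claim that its expected size is finite.

  Let the root of a hanging subtree have nonterminal $B$, a left
  component $j$, and a right component $j'$. Both land in the marked
  string at the end of the segment. Follow the ancestors of this root
  up to the first one at which $j$ and $j'$ land in the same
  component. This gives a sequence $\gamma$ of rules and child
  indices. The chain (\ref{Step}) started from $(B,j)$ follows
  $\gamma$ with some probability $q>0$.

  Fix a nonterminal $B'$ and its components $i$ and $i'$. In a random
  tree of $B$, let $e_m$ be the expected number of nodes $B'$ at depth
  $m$ whose components $i$ and $i'$ land in $j$ and $j'$,
  respectively. We may assume that $(B',i)$ is live, since otherwise
  $e_m=0$. Start the chain from $(B',i)$. Consider the event that
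  after $m$ steps it is at $(B,j)$, component $i'$ has landed in $j'$,
  and the next steps follow $\gamma$. By telescoping, its probability
  is
  \begin{align}
    q\,e_m\,\nu_{(B,j)}/\nu_{(B',i)}.
  \end{align}
  On this event, components $i$ and $i'$ first meet at time
  $m+|\gamma|$. The events for different $m$ are therefore disjoint,
  and $\sum_m e_m<\infty$. Summing over the finitely many choices of
  $B',i,i',j,j'$ proves the claim. Hence the number of shared nodes in
  a hanging subtree has an exponential tail, uniformly over the
  finitely many possible types of its root.

  Let $V_k$ list the frame of segment $k$ and the rules at its shared
  nodes. Then $|V_k|$ has an exponential tail. Whether a rule is
  listed depends only on the rules listed above it and on the
  frame. So, given $V_k$, there remain $O(|V_k|)$ independent
  unconditioned subtrees. None of them contributes to both $L_k$ and
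  $R_k$. This proves (N2).

  \emph{Condition (N3).} Given $V_k$, the expectation of
  $\eta^{|L_k|}\zeta^{|R_k|}$ is a product of $O(|V_k|)$ factors
  $1-u_i$ of modulus at most one. Each factor is $\eta$, or $\zeta$,
  or the generating function, at $\eta$ or $\zeta$, of the total
  length of some live components of a subtree. Theorem
  \ref{theoBranching} applies to these functions by
  (\ref{Bounded}). Moreover,
  \begin{align}
    \Big|1-\prod_i(1-u_i)-\sum_iu_i\Big|\le\Big(\sum_i|u_i|\Big)^2.
  \end{align}
  Since $\E|V_k|^2<\infty$, taking expectations yields (N3).
\end{proof}

\section{Mutual information and facts}
\label{secMI}

We can now prove the first three results announced in Section
\ref{secIntro}.

\begin{theorem}
  \label{theoMain}
  Every source of a non-copying grammar has finitely many ergodic
  components. The source and each of these components satisfy
  (\ref{Main}), with their own constants $h$ and $a\ge 0$. In
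  particular, both $I(X_1^n;X_{n+1}^{2n})$ and
  $\E J(X_1^n;X_{n+1}^{2n})$ equal
  \begin{align}
    \label{MI}
    (2-\sqrt{2})\,a\sqrt{n}+O(\log n),
  \end{align}
  and $\beta_1=\beta_2\in\{0,1/2\}$.
\end{theorem}
\begin{proof}
  Theorems \ref{theoStructure} and \ref{theoNested} give the first
  claim and the entropy formula for the components. The entropy of a
  finite mixture differs from the average of the entropies by $O(1)$,
  so the formula holds for the source too.

  Kraft's inequality gives $\E K(X_1^n)\ge H(X_1^n)$. For the upper
  bound, we approximate (\ref{Fringe}) by a computable function. The
  number $\new(t,j,w)$ depends only on the tree pruned to component
  $j$, so we may sum over pruned trees. For $w\in\mathbb{X}^n$, let
  $P'(w)\le P(w)$ be the contribution of the pruned trees with at most
  $n^4$ nodes. By (\ref{NewBound}) and the tail bound after Theorem
  \ref{theoBranching},
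  \begin{align}
    \sum_{w\in\mathbb{X}^n}[P(w)-P'(w)]=O(n\cdot n^{-2})=O(1/n).
  \end{align}

  In the formula for $P'$, round all $\nu_s$ and $p(r)$ down to
  multiples of $n^{-4}$, and call the result $P''$. Each term has at
  most $n^4+1$ such factors, and each factor is multiplied by
  $1-O(n^{-4})$. Hence $\delta P'\le P''\le P$ for a constant
  $\delta>0$ and all large $n$. The table of $P''$ can be computed
  from $O(\log n)$ bits. Shannon--Fano coding gives
  $K(w)\le-\log P'(w)+O(\log n)$ whenever $P'(w)>0$. Since always
  $K(w)=O(n)$, we obtain
  \begin{align}
    \E K(X_1^n)
    &\le\sum_wP'(w)\log\frac{1}{P'(w)}+O(\log n)
    \le H(X_1^n)+O(\log n).
  \end{align}
  The last step uses $P'\log(P/P')\le(P-P')\log e$.

  Up to $O(1)$, the difference $\E K(X_1^n)-H(X_1^n)$ is the average
  of the same nonnegative differences for the ergodic components. So
  it is $O(\log n)$ for each of them. Formula (\ref{MI}) follows by
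  stationarity.
\end{proof}

The numbers $H(X_{n+1}|X_1^n)-h$ do not increase, and their partial
sums are $H(X_1^n)-hn$. Hence they are asymptotic to $a/(2\sqrt{n})$
if $a>0$, and they are $O(n^{-1}\log n)$ if $a=0$. For comparison, the
decay exponents fitted to two English corpora in \cite{Cagnetta} are
$0.325$ and $0.265$.

Theorem \ref{theoMain} leaves room for Hilberg's law with $\beta=1/2$
on average. In a single text, the proportionality factor keeps
fluctuating.

\begin{theorem}
  \label{theoSingle}
  Every ergodic component of a source of a non-copying grammar
  satisfies (\ref{Limit}). For the source itself, almost surely there
  are no numbers $\beta,C_1,C_2>0$ such that
  \begin{align}
    \label{TwoSided}
    C_1n^\beta\le J(X_1^n;X_{n+1}^{2n})\le C_2n^\beta
    \quad\text{for all large $n$}.
  \end{align}
\end{theorem}
\begin{proof}
  Let $P$ be an ergodic component and put
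  $J_n:=J(X_1^n;X_{n+1}^{2n})$. The variable
  $\Delta_n:=K(X_1^n)+\log P(X_1^n)$ has mean $O(\log n)$ by Theorem
  \ref{theoMain}, and $\E 2^{-\Delta_n}\le 1$ by Kraft's
  inequality. Thus $\E|\Delta_n|=O(\log n)$ and
  \begin{align}
    \E|J_n-i(X_1^n;X_{n+1}^{2n})|=O(\log n).
  \end{align}
  Now (\ref{Limit}) follows from Theorem \ref{theoNested} and
  stationarity.

  Shifting the sequence by one letter changes $J_n$ by $O(1)$. So the
  event that (\ref{TwoSided}) holds for some numbers is
  shift-invariant. On this event, $\beta$ and the upper and lower
  limits of $J_n/n^\beta$ are invariant too. If the event had positive
  probability, ergodicity would place $J_n/n^\beta$, for a fixed
  $\beta$, in a fixed compact subinterval of $(0,\infty)$ with
  probability tending to one. For $a=0$ this contradicts
  $\E|J_n|=O(\log n)$. For $a>0$ it contradicts (\ref{Limit}), whose
  limit has a positive density on all of $(0,\infty)$.
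\end{proof}

We recall the definition of a perigraphic process
\cite{D18,D20}. Let $g:\mathbb{N}\times\mathbb{X}^*\to\{0,1,2\}$ be
computable and let $z$ be a binary sequence with
$K(z_1^k)\ge k-O(1)$. Put
\begin{align}
  U_g(x|z):=\min\{k\ge 1:g(k,x)\neq z_k\},
\end{align}
which is finite because $z$ is uncomputable. A stationary process is
perigraphic if $\hilb_{n\to\infty}\E U_g(X_1^n|z)>0$ for some such $g$
and $z$. The following argument adapts the proof from \cite{D18} that
perigraphic processes are uncomputable.

\begin{theorem}
  \label{theoFacts}
  For a source of a non-copying grammar, for each of its ergodic
  components, and for all $g$ and $z$ as above,
  $\E U_g(X_1^n|z)=O(\log n)$. None of these processes is perigraphic.
\end{theorem}
\begin{proof}
  Let $U:=U_g(x|z)$ and $u:=z_1^{U-1}$. Let $K^z$ denote complexity
  with oracle $z$. The string $u$ can be computed from $x$ and $U$,
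  and also from $z$ and $U$. By the symmetry of information \cite{LV},
  \begin{align}
    K(x)+O(\log U)\ge K(u)+K(x|u,K(u))\ge U+K^z(x)-O(\log U).
  \end{align}
  Hence $U\le 2[K(x)-K^z(x)]+O(1)$. Kraft's inequality gives
  $\E K^z(X_1^n)\ge H(X_1^n)$, so the claim follows from Theorem
  \ref{theoMain}.
\end{proof}

\section{Brackets and copies}
\label{secExamples}

In this section we show that the case $a>0$ occurs and that copying
cannot be admitted in Theorem \ref{theoMain}.

The first example is the familiar one, cf.\ \cite{MS,Meyerovitch}. Let
the rules $S\to(S)S$ and $S\to[S]S$ have probability $1/4$ each, and
let the empty rule have probability $1/2$. The depth of brackets in
the text is a reflected simple random walk, so it tends to infinity in
probability. In the source, therefore, opening and closing brackets
follow a fair coin. Given this pattern, each pair of brackets that
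meets a window carries one more fair bit. The expected number of such
pairs is $n/2$ plus the expected maximum of a simple random walk of
length $n$. Hence
\begin{align}
  H(X_1^n)=\tfrac{3}{2}n+\sqrt{2n/\pi}+O(1).
\end{align}

The second example uses copying. It has alphabet $\{0,1,2\}$,
nonterminals $S,A,B$ with one component each, and parameters
$0<\gamma<1$ and $0<\theta<\gamma/2$. We write $\mathrm{copy}(B)$ for
the rule with a single child $B$ and the word $\xi_{11}\xi_{11}$. The
rules, with their probabilities in brackets, are
\begin{align}
  \label{CopyGrammar}
  \begin{aligned}
    &S\to\mathrm{copy}(S)\ [2^{-\theta}],
    &&S\to A\ [1-2^{-\theta}],\\
    &A\to AA\ [1/2],
    &&A\to 0B\ [1/4],\qquad A\to 1B\ [1/4],\\
    &B\to\mathrm{copy}(B)\ [2^{-\gamma}],
    &&B\to 2\ [1-2^{-\gamma}].
  \end{aligned}
\end{align}
Its sources turn out to be heavy-tailed mixtures of periodic
processes. Such mixtures are known examples of unbounded mutual
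information \cite{TC,D14}. The point here is that a finite grammar
generates them.

\begin{theorem}
  \label{theoCopy}
  Every source of grammar (\ref{CopyGrammar}) has
  $\beta_1=\beta_2=\theta+\gamma/2$. This number can take any value in
  $(0,1)$.
\end{theorem}
\begin{proof}
  Put $\beta:=\theta+\gamma/2$. Any $\beta\in(0,1)$ is obtained by
  choosing $\gamma$ strictly between $\beta$ and $\min\{1,2\beta\}$.

  A sentence $W$ consists of $2^F$ copies of a base word $Y$ derived
  from $A$, where $F$ is independent of $Y$ and
  $P(F\ge k)=2^{-\theta k}$. The word $Y$ consists of $m(Y)$
  independent items, where $\E\zeta^{m(Y)}=1-\sqrt{1-\zeta}$. An item
  is a fair bit followed by a run of the letter $2$. The Laplace
  transform $\psi$ of its length satisfies $1-\psi(s)\asymp s^\gamma$
  for $0<s\le 1$. In this range,
  \begin{align}
    \label{LaplaceOne}
    1-\E e^{-s|Y|}&=\sqrt{1-\psi(s)}\asymp s^{\gamma/2},
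    \\
    \label{LaplaceTwo}
    \E\big[m(Y)e^{-s|Y|}\big]
                  &=\frac{\psi(s)}{2\sqrt{1-\psi(s)}}\asymp s^{-\gamma/2}.
  \end{align}
  By (\ref{LaplaceOne}), $\E|Y|^\theta<\infty$.

  We first identify the sources. We have
  $\E\min\{\ell 2^F,N\}=O(\ell^\theta N^{1-\theta})$, with a matching
  lower bound for $\ell\le N$. Hence
  $\E\min\{|W|,N\}\asymp N^{1-\theta}$. Let $\rho(N)$ be the expected
  number of sentences that begin within the first $N$
  positions. Wald's identity gives
  $N\le\rho(N)\E\min\{|W|,N\}\le 2N$, so $\rho(N)\asymp N^\theta$.

  Let $q_N(y)$ be the expected fraction of the first $N$ positions
  covered by sentences with base word $y$. The ratio $q_N(y)/P(Y=y)$
  depends on $y$ only through $|y|$, and
  \begin{align}
    \frac{\rho(N/2)}{N}\E\min\{|y|2^F,N/2\}
    \le\frac{q_N(y)}{P(Y=y)}
    \le\frac{\rho(N)}{N}\E\min\{|y|2^F,N\}.
  \end{align}
  The upper bound is $O(|y|^\theta)$ uniformly in $N$. By dominated
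  convergence, along a subsequence in (\ref{Source}), $q_N$ tends to a
  probability distribution
  \begin{align}
    \label{Tilt}
    q(y)\asymp P(Y=y)\,|y|^\theta.
  \end{align}
  Since $\rho(N)=o(N)$, sentence boundaries are negligible. So the
  source is obtained by drawing $y$ from $q$ and repeating it
  periodically with a uniformly random phase. Under $q$, the bits of
  $y$ remain fair and independent given $|y|$ and their positions.

  Let $\Sigma(n)$ be the expected number of distinct bit positions of
  $y$ that appear in $X_1^n$. Then $H(X_1^n)\ge\Sigma(n)$. Conversely,
  $X_1^n$ is determined by $n$, by $\min\{|y|,n\}$, and by the
  positions and values of the bits among its first $\min\{|y|,n\}$
  letters. Thus
  \begin{align}
    \label{Sandwich}
    \Sigma(n)\le H(X_1^n)\le\E K(X_1^n)=O\big((1+\Sigma(n))\log n\big).
  \end{align}
  By (\ref{Tilt}),
  \begin{align}
    \Sigma(n)\asymp\E\big[m(Y)\,|Y|^\theta\min\{1,n/|Y|\}\big].
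  \end{align}

  From (\ref{LaplaceTwo}) we get
  $\E[m(Y);|Y|\le x]=O(x^{\gamma/2})$. Summing over dyadic ranges of
  $|Y|$ and using $0<\beta<1$ gives $\Sigma(n)=O(n^\beta)$. For the
  lower bound, take $s=1/n$ in (\ref{LaplaceTwo}). The range
  $|Y|\le\delta n$ contributes $O((\delta n)^{\gamma/2})$. The range
  $|Y|>n/\delta$ contributes $O(e^{-1/(2\delta)}n^{\gamma/2})$, by
  (\ref{LaplaceTwo}) with $s=1/(2n)$. So, for a small fixed $\delta$,
  \begin{align}
    \E[m(Y);\,\delta n<|Y|\le n/\delta]\asymp n^{\gamma/2},
  \end{align}
  and consequently $\Sigma(n)\asymp n^\beta$.

  By (\ref{Sandwich}), both $H(X_1^n)$ and $\E K(X_1^n)$ have Hilberg
  exponent $\beta$. According to \cite[Theorem 4]{D20}, a nonnegative
  function $f(n)=o(n)$ has the same Hilberg exponent as
  $2f(n)-f(2n)$. Hence $\beta_1=\beta_2=\beta$.
\end{proof}

Formula (\ref{Tilt}) shows what copying changes. Without it, a subtree
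is seen from a typical letter with a weight proportional to its
length, and this forces the bound (\ref{Bounded}). With it, the weight
can be a fractional power of the length. We do not know whether an
ergodic source of a copying grammar can have an exponent other than
$0$ or $1/2$.

\end{document}
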